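# THE CONES FOR WHICH ROBINSON'S INVERSE-FUNCTION THEOREM HOLDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Robinson proved that if $K$ is a closed convex cone and the linearization of $f(x)+K$ at $x_0$ is onto, then $f(x)+K$ covers a uniform neighborhood of the set $f(x_0)+K$. We show that among closed cones in an Asplund space, this theorem holds exactly for convex cones and relative boundaries of convex cones. The characterization fails in $\ell_\infty$. For convex cones, "closed" can be weakened to $G_\delta$, but in every infinite-dimensional Banach space the theorem fails for some $F_\sigma$ linear subspace. We apply the method to constraint qualifications.

## 1. Introduction

Let $f$ be a differentiable function between real Banach spaces $X$ and $Y$, with $f'$ continuous at $x_0$, and put $F(x):=f(x)+K$. Robinson [13, Theorem 1] showed that when $K$ is a closed convex cone, the algebraic condition $f'(x_0)X+K=Y$ forces the image under $F$ of each neighborhood of $x_0$ to contain all points within some positive distance of the set $F(x_0)$. Later covering criteria allow arbitrary closed sets, but replace this condition by one on normal vectors [11, Chapter 4]. We ask how far the class of cones can be enlarged if Robinson's hypothesis and conclusion are both retained.

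For closed cones in an Asplund space, and so in any finite-dimensional or reflexive space, we give the complete answer in §3. The theorem extends, with its original constants, to relative boundaries of convex cones. Every other nonconvex closed cone admits a counterexample with $f$ linear. The proof rests on a geometric lemma established in §2. In §4 we show that the restriction to Asplund spaces cannot be omitted. In §5 we keep convexity and drop closedness, and find that the theorem holds for $G_\delta$ cones but can fail for $F_\sigma$ subspaces. In §6 we determine the closed subsets of an Asplund space for which the conic form of Robinson's constraint qualification implies metric regularity.

## 2. A lemma on supporting hyperplanes

A classical theorem says that a closed set with nonempty interior is convex if it is supported by a hyperplane at each boundary point (see [15]). We need a version for sets which may have no interior, and which may lie on either side of the hyperplane. The existence of interior points of the convex hull then becomes part of the conclusion.

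All spaces are real, and $B_Y$ is the closed unit ball of $Y$. A Banach space is *Asplund* if its separable subspaces have separable duals. A functional $p\in Y^*$ is a *Fréchet normal* to $S$ at $s\in S$ if $p(s'-s)\le o(\|s'-s\|)$ for $s'\in S$. It is a *Fréchet subgradient* of $\varphi$ at $x$ if $\varphi(x')\ge\varphi(x)+p(x'-x)-o(\|x'-x\|)$.

We use the following consequence of the approximate mean value theorem [11, Theorem 3.49]. If $Y$ is Asplund, $\varphi:Y\to\mathbf R$ is lower semicontinuous, and $\rho<\varphi(b)-\varphi(a)$, then $\varphi$ has at some point a Fréchet subgradient $p$ with $p(b-a)>\rho$.

**DEFINITION.** *A closed set $S$ is a convex surface if, relative to the closed affine hull of $S$, the set $\overline{\operatorname{conv}}\,S$ has nonempty interior and has boundary $S$.*

Examples are the cone $\{(z,t)\mid t=\|z\|\}$ over a nonzero Banach space, and the cone of singular positive semidefinite matrices of order at least two.

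**LEMMA 1.** *Let $S$ be a nonempty closed subset of an Asplund space $Y$. Suppose that each Fréchet normal to $S$, at each point $s\in S$, attains at $s$ either its maximum or its minimum over $S$. Then $S$ is convex or is a convex surface.*

**PROOF.** Suppose $S$ is not convex. After a translation, $0\in(\operatorname{conv}S)\setminus S$. Put $r:=d(0,S)>0$ and $C:=\overline{\operatorname{conv}}\,S$, and define
$$q(y):=\inf\{t>0\mid y\in tC\},\qquad \gamma(y):=\sup\bigl(\{0\}\cup\{t>0\mid y\in tS\}\bigr).$$
The function $q$ is sublinear, with values in $[0,\infty]$. The function $\gamma$ is positively homogeneous, and $0\le\gamma(y)\le\|y\|/r$. Since $S$ is closed, $\gamma$ is upper semicontinuous, and $y/\gamma(y)\in S$ whenever $\gamma(y)>0$.

Let $p$ be a Fréchet subgradient of $-\gamma$ at a point $x$. We claim that $p\ge-1$ on $C$. If $\gamma(x)=0$, then $x$ maximizes $-\gamma$, and so $p=0$. Otherwise, by homogeneity, $p$ is also a subgradient at $s:=x/\gamma(x)\in S$, and $p(s)=-1$. Since $\gamma\ge1=\gamma(s)$ on $S$, the functional $p$ is a Fréchet normal to $S$ at $s$. Its maximum over $S$ cannot be $-1$, because $0\in\operatorname{conv}S$. Hence its minimum is $-1$, as claimed.

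Apply the mean value theorem to $-\gamma$, with $a=y+c$ and $b=y$, where $c\in C$. The claim gives $\gamma(y+c)\le\gamma(y)+1$. By homogeneity,
$$\gamma(y+z)\le\gamma(y)+q(z)\qquad(y,z\in Y).\tag{1}$$
In particular $\gamma\le q$, so $\gamma=q=1$ on $S$. It follows that $\gamma(y)=q(y)$ whenever $\gamma(y)>0$.

Let $L$ be the convex cone generated by $S$. Since $0\in\operatorname{conv}S$, there is $s_1\in S$ with $-s_1\in L$. For any $s\in S$, inequality (1) gives $\gamma(2s_1-s)\ge1$. Thus $2s_1-s$ is a positive multiple of a point of $S$, and so $-s\in L$. Therefore $L$ is a linear subspace. As $q$ is finite on $L$, it is continuous on each finite-dimensional subspace of $L$. By (1), the same is true of $\gamma$.

Now let $y\in L$ with $q(y)>0$. Choose a linear form $m\le q$ on $L$ with $m(y)>0$. Since $y$ is a nonnegative combination of points of $S$, some $s\in S$ has $m(s)>0$. Then $q>0$ on the segment $[s,y]$. On this segment $\gamma/q$ is continuous, takes only the values $0$ and $1$, and equals $1$ at $s$. Hence $\gamma(y)=q(y)$. This equality also holds if $q(y)=0$.

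We have shown that $q=\gamma\le\|\cdot\|/r$ on $L$. Since $C$ is closed, it contains the ball of radius $r$ in $Z:=\overline L$, the closed affine hull of $S$. Thus $q$ is Lipschitzian on $Z$, and by (1) so is $\gamma$. They therefore agree on $Z$, and the boundary of $C$ in $Z$ is $\{q=1\}=\{\gamma=1\}=S$. ∎

## 3. The closed cones for which the theorem holds

A *cone* is a nonempty set closed under multiplication by nonnegative scalars. It need not be convex. Given a cone $K\subset Y$, we call $f$ *regular at $x_0$* if $f$ is a Fréchet differentiable function from an open subset $H$ of some Banach space $X$ into $Y$, the derivative $f'$ is continuous at $x_0\in H$, and $f'(x_0)X+K=Y$. We always write $F(x):=f(x)+K$. For a bounded linear operator $A:X\to Y$, put
$$\mu(A,K):=\sup_{\|y\|\le1}\ \inf\{\|h\|\mid y\in Ah+K\}.$$
For $A=f'(x_0)$, this is the number $\|F'(x_0)^{-1}\|$ of [13].

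The positive results all come from the following condition on $A$, $K$ and a number $M>0$:
$$\text{for all }k\in K,\ r\in Y\text{ there is }h\in X\text{ with }\|h\|\le M\|r\|\text{ and }k+r-Ah\in K.\tag{2}$$
The next lemma is the standard Lyusternik–Graves iteration (cf. [4]).

**LEMMA 2.** *Let $K$ be closed and let (2) hold. Suppose $f-A$ has Lipschitz constant $\lambda<1/M$ on $x_0+\theta B_X$. If $y=f(x_0)+k_0+r_0$, where $k_0\in K$ and $M\|r_0\|\le(1-M\lambda)\theta$, then $y\in F(x)$ for some $x$ with $\|x-x_0\|\le M\|r_0\|/(1-M\lambda)$.*

**PROOF.** Given $x_n,k_n,r_n$, choose $h_n$ by (2) and put
$$x_{n+1}:=x_n+h_n,\qquad k_{n+1}:=k_n+r_n-Ah_n,\qquad r_{n+1}:=f(x_n)+Ah_n-f(x_{n+1}).$$
By induction the points $x_n$ stay in the ball, $y=f(x_n)+k_n+r_n$, and $\|r_n\|\le(M\lambda)^n\|r_0\|$. Thus $x_n$ converges to a point $x$ satisfying the bound, and $y-f(x)=\lim k_n\in K$. ∎

**LEMMA 3.** *Let $C$ be a closed convex cone in a Banach space $Y$. Let $K$ be either $C$, or the boundary of $C$ in a closed subspace $Z\supset C$ in which $C$ has interior points. If $AX+K=Y$, then $\mu(A,K)$ is finite, and (2) holds for every $M>\mu(A,K)$.*

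**PROOF.** Since $AX+C=Y$, the number $\mu(A,C)$ is finite by the open mapping theorem for closed convex processes [12, Corollary to Theorem 2]. Let $M>\mu(A,C)$, $k\in K$ and $r\in Y$. There are $h_+$ and $h_-$, of norm at most $M\|r\|$, with
$$r-Ah_+\in C,\qquad r-Ah_-\in-C.$$
Then $k+r-Ah_+\in C$, which proves (2) if $K=C$.

In the other case, $k+r-Ah_-$ lies in $Z$ but not in the interior of $C$, since otherwise $k$ would be an interior point. Hence $k+r-Ah\in K$ for some $h\in[h_-,h_+]$, and (2) holds again. Taking $k=0$ gives $\mu(A,K)\le\mu(A,C)$. The reverse inequality follows from $K\subset C$. ∎

**THEOREM 1.** *For a closed cone $K$ in an Asplund space $Y$, the following are equivalent.*

*(a) $K$ is convex or is a convex surface.*

*(b) If $f$ is regular at $x_0$, then $\mu:=\mu(f'(x_0),K)$ is finite, and*
$$F(x_0+\theta B_X)\supset F(x_0)+\delta B_Y$$
*whenever $x_0+\theta B_X\subset H$, $\ \mu\|f'(x)-f'(x_0)\|\le\beta<1$ on this ball, and $\mu\delta<(1-\beta)\theta$.*

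*(c) If $f$ is regular at $x_0$ and $N\subset H$ is a neighborhood of $x_0$, then $F(N)\supset F(x_0)+\delta B_Y$ for some $\delta>0$.*

*(d) Statement (c) holds when $f$ is the inclusion map of a closed hyperplane through the origin of $Y$, and $x_0=0$.*

*If $Y$ has an equivalent norm which is Fréchet differentiable away from $0$, for example if $Y$ is reflexive, these are also equivalent to the following.*

*(e) If $f$ is of class $C^1$ and regular at $x_0$, then $F$ carries each neighborhood of $x_0$ onto a neighborhood of the set $F(x_0)$.*

*The implication from (a) to (b) is valid in every Banach space.*

**PROOF.** Assume (a). By Lemma 3, $\mu$ is finite. If $\mu=0$, then $K$ is dense, so $K=Y$ and (b) is trivial. Otherwise apply Lemma 2 with $A=f'(x_0)$, $\lambda=\beta/\mu$ and $M$ slightly larger than $\mu$. This proves (b). The continuity of $f'$ at $x_0$ shows that (b) implies (c), and (c) implies both (d) and (e).

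Now suppose (a) fails. A Fréchet normal $p$ to a cone at a point $k$ satisfies $p(k)=0$. So Lemma 1 provides a Fréchet normal $p$, at some $k\in K$, which takes both signs on $K$. Put $X:=\ker p$. Then $X+K=Y$, so the inclusion of $X$ is regular. Fix $e\in Y$ with $p(e)=1$.

If (d) held, there would be $\sigma>0$ such that $k/t+\sigma e\in B_X+K$ for all $t>0$. Thus there would be $x_t\in B_X$ with
$$k_t:=k+t(\sigma e-x_t)\in K.$$
But $p(k_t-k)=t\sigma$ and $\|k_t-k\|=O(t)$, which contradicts the normality of $p$. Hence (d) fails.

Finally, suppose that the norm is Fréchet differentiable away from $0$. It is then of class $C^1$ there. By normality there are $\rho>0$ and a nondecreasing function $\eta:[0,\infty)\to[0,1]$, with $\eta(s)\to0$ as $s\to0$, such that
$$x\in\rho B_X,\quad 0<\tau\le\rho,\quad k+\tau e-x\in K\quad\Longrightarrow\quad\tau\le\|x\|\,\eta(\|x\|).\tag{3}$$
The function
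$$\omega(s):=\int_0^{2s}\!\int_1^2\eta(uv)\,dv\,du$$
is of class $C^1$, with $\omega(0)=\omega'(0)=0$ and $\omega(s)\ge s\eta(s)$. Hence $f(x):=x-\omega(\|x\|)e$ is of class $C^1$ on $X$ and regular at $0$. Let $N:=\{x\in\rho B_X\mid\omega(\|x\|)\le\rho/2\}$. If $k+te\in F(x)$ with $x\in N$ and $0<t\le\rho/2$, then $\tau=t+\omega(\|x\|)$ violates (3). Thus $F(N)$ is not a neighborhood of the point $k\in F(0)$, and (e) fails. ∎

Statement (b) contains the estimate of [13, Theorem 1], as one sees by replacing $\theta$ by $\alpha(2-\alpha)\theta$ and $\delta$ by $\alpha\delta$. So the extension to convex surfaces loses nothing in the constants.

It matters that the conclusion concerns the whole set $F(x_0)$, as it does in [13]. Covering a neighborhood of the single point $f(x_0)$ is a weaker property (cf. [1]), which we do not characterize. For instance, it holds for every finite union of closed subspaces, because one of these subspaces must already make $f$ regular.

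The application to Pareto optimization in [13] uses product cones $P\times K$, where $P\subset\mathbf R^l$ is a nontrivial closed pointed convex cone. For these, convexity is the exact limit. Indeed, if $P\times K$ is a convex surface, it contains the subset $\{0\}\times\overline{\operatorname{conv}}\,K$ of the relative boundary of its closed convex hull, so $K$ is convex. Thus, for a closed cone $K$ in an Asplund space, $P\times K$ satisfies (c) if and only if $K$ is convex.

## 4. Spaces which are not Asplund

A space which is not Asplund carries "rough" convex functions [10], [2], and these yield closed sets without nonzero Fréchet normals [5]. We use the same device to produce further cones for which the inverse-function theorem holds. We need three known facts.

1. If $Z_0$ is not Asplund, there are a nonempty bounded set $\Gamma\subset Z_0^*$ and an $\varepsilon>0$ such that each nonempty relatively weak\* open subset of $\Gamma$ has diameter greater than $\varepsilon$ [2, §I.5].
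2. Weak\* convergent sequences in $\ell_\infty^*$ converge weakly (Grothendieck; see [3, Chapter VII]).
3. There is a separable Banach space whose dual is nonseparable and has the property that weakly convergent sequences converge in norm (Hagler [7]).

**THEOREM 2.** *(i) Every Banach space $Y$ which is not Asplund contains a closed cone which fails (a), but satisfies (c) for all regular $f$ such that $f'(x_0)X$ is closed and of finite codimension. Consequently, (a) and (d) are equivalent for all closed cones in $Y$ if and only if $Y$ is Asplund.*

*(ii) The space $Y=\ell_\infty$ contains a closed cone which fails (a), but satisfies (c) for all regular $f$.*

**PROOF.** For (i), let $Z:=Y$. For (ii), let $Z\subset\ell_\infty$ be an isometric copy of Hagler's space. Identify $Z$ with $Z_0\times\mathbf R$, where $Z_0$ is a closed hyperplane of $Z$ and hence is not Asplund. Take $\Gamma$ and $\varepsilon$ as above, and put
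$$\varphi(z):=\sup_{p\in\Gamma}p(z),\qquad K:=\{(z,t)\in Z\mid t\le\varphi(z)\}.$$
The function $\varphi$ is Lipschitzian and sublinear, but not linear. Thus $K$ is a nonconvex closed cone. It has interior points in $Z$, so it is not a convex surface.

Let $V\subset Z_0$ be a closed subspace of finite codimension, let $Q$ be a bounded projection onto $V$, and put $c:=\varepsilon/(8\|Q\|)$. We claim that
$$\text{for all }z\in Z_0,\ \rho>0\text{ there is }v\in\rho B_V\text{ with }\varphi(z+v)\ge\varphi(z)+c\rho.\tag{4}$$
Since $I-Q$ has finite rank, the set $\{p\in\Gamma\mid p(z)>\varphi(z)-c\rho\}$ has a nonempty relatively weak\* open subset on which $p\circ(I-Q)$ varies by less than $\varepsilon/2$ in norm. Choose $p_1,p_2$ in this subset with $\|p_1-p_2\|>\varepsilon$. Then $\|(p_1-p_2)\circ Q\|>\varepsilon/2$, so some $v\in\rho B_V$ has $(p_1-p_2)(v)\ge4c\rho$. Hence
$$\varphi(z+v)+\varphi(z-v)\ge p_1(z+v)+p_2(z-v)\ge2\varphi(z)+2c\rho,$$
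and one of $\pm v$ satisfies (4).

Let $f$ be regular, put $A:=f'(x_0)$, and suppose that $AX$ is closed and of finite codimension. We verify (2). Below, $c_1,c_2,c_3$ do not depend on $k\in K$ or $r\in Y$.

Since $AX+Z=Y$, the open mapping theorem gives $h_1$ with $\|h_1\|\le c_1\|r\|$ and $r-Ah_1\in Z$. The point $(z,t):=k+r-Ah_1$ then satisfies $t\le\varphi(z)+c_2\|r\|$. Apply (4) with $V:=\{v\mid(v,0)\in AX\}$ and $\rho:=c_2\|r\|/c$, the case $r=0$ being trivial. We obtain $(z+v,t)\in K$. As $AX$ is closed, $(v,0)=-Ah_2$ for some $h_2$ with $\|h_2\|\le c_3\|r\|$. Thus $h_1+h_2$ satisfies (2). Lemma 2 and the continuity of $f'$ at $x_0$ now give (c). Together with Theorem 1, this proves (i).

For (ii), it remains to show that $AX+Z=\ell_\infty$ forces $AX$ to be closed and of finite codimension. The open mapping theorem gives a constant $c_4$ with
$$\|p\|\le c_4\bigl(\|A^*p\|+\|p|_Z\|\bigr)\qquad(p\in\ell_\infty^*).\tag{5}$$
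Let $(p_n)$ be bounded, with $\|A^*p_n\|\to0$. Since $Z$ is separable, we may pass to a subsequence which converges pointwise on $Z$, and hence on $AX+Z=\ell_\infty$. This subsequence converges weakly, by Grothendieck's theorem. Its restrictions to $Z$ therefore converge weakly, and so in norm. By (5), the subsequence itself converges in norm.

It follows that $\ker A^*$ is finite dimensional and that $A^*$ is bounded below on a closed complement of $\ker A^*$. By the closed range theorem, $AX$ is closed and of finite codimension. ∎

We do not know whether (a) and (c) are equivalent in such spaces as $\ell_1$ or $C[0,1]$.

## 5. Cones which are not closed

Open mapping theorems for convex sets remain true if closedness is replaced by stability under convergent convex series [8] (see [9] for cones), and convex $G_\delta$ sets have this stability [6]. Part (i) of the next theorem combines these known ideas, and we include its short proof. Part (ii) shows that the theorem cannot be extended from $G_\delta$ to $F_\sigma$ cones, even if $f$ is regular at every point with a uniform bound on $\mu$.

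**THEOREM 3.** *(i) Statement (b) of Theorem 1 holds for every convex $G_\delta$ cone in a Banach space.*

*(ii) Every infinite-dimensional Banach space $Y$ contains a linear subspace $K$ of type $F_\sigma$ with the following property. There is a continuous polynomial $f:\ell_1\to Y$ of degree two, with $f(0)=0$, such that*
$$f'(x)\ell_1+K=Y\quad\text{and}\quad\mu(f'(x),K)=0\qquad\text{for every }x\in\ell_1,$$
*but some line through $0$ meets $F(\ell_1)$ only at $0$. If $Y=\ell_2$, the domain $\ell_1$ can be replaced by $\ell_2$.*

**PROOF OF (i).** Let $k_n\in K$ with $\sum\|k_n\|<\infty$. The set of $t\in[0,1]^{\mathbf N}$ with $\sum t_nk_n\in K$ is a $G_\delta$, and it is dense because it contains every finitely supported $t$. By Baire's theorem it contains some $(t_n)$ together with $(1-t_n)$. Adding, we obtain $\sum k_n\in K$.

Let $A:=f'(x_0)$. The convex set $W:=AB_X+(K\cap B_Y)$ is absorbing, so its closure contains a ball about $0$. Each point of that ball has the form $\sum_{n\ge0}2^{-n}w_n$ with $w_n\in W$, and hence lies in $2AB_X+K$. Thus $\mu$ is finite. If $\mu=0$, then $K$ is a dense $G_\delta$, so $K=K+K=Y$. Otherwise, repeat the proof of Lemma 2, choosing $h_n$ so that $r_n-Ah_n\in K$. Then $\lim k_n$ is the sum of an absolutely convergent series in $K$, and (b) follows as before. ∎

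**PROOF OF (ii).** We first work in $E:=c_0\times c_0$, with the maximum norm. Write $w=(w',w'')$ for its elements and $e_n$ for the unit vectors of $c_0$. Put $f_0(x):=(x,x^2)$ for $x\in\ell_1$, the square being taken coordinatewise.

*Construction.* Call a *node of level $k$* any sequence $((a_1,j_1),\dots,(a_k,j_k))$ in which $j_l\in\mathbf N$, each $a_l\in E$ is finitely supported with rational coordinates, and $\|a_l\|<5^{-l}$ for $l\ge2$. No bound is imposed on $a_1$. There are countably many nodes. List them so that each follows its proper initial segments, and assign them strictly increasing positive integers, the number of each node exceeding every index in the support of its last vector $a_k$.

A *branch* $b$ is an infinite sequence whose finite initial segments are all nodes. Let $n_k(b)$ be the number of its node of level $k$, and put
$$u_b:=\sum_{k\ge1}2^{-k}e_{n_k(b)},\qquad w_b:=(u_b,0)+\sum_{k\ge1}a_k.$$
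Let $K_0$ be the linear span of all the $w_b$.

For $m\ge1$, let $K_m$ consist of the sums $w=\sum_{i=1}^s\lambda_iw_{b_i}$ in which $1\le s\le m$, $\ 1/m\le|\lambda_i|\le m$, and the numbers $n_m(b_i)$ are distinct. Then $K_0=\{0\}\cup\bigcup_{m\ge1}K_m$.

For such a sum and for $k\ge m$, put $n:=\max_in_k(b_i)$, so that $n\ge k$. Exactly one of the $u_{b_i}$ is nonzero at $n$, and its value there is $2^{-k}$. The vectors $a_l$ with $l\le k$ on all these branches vanish at $n$. Those with $l>k$ contribute at most $m^25^{-k}$ in total. Hence
$$|w'(n)|\ge 2^{-k}/m-m^25^{-k},\qquad |w''(n)|\le m^25^{-k}.\tag{6}$$

*The subspace $K_0$ is an $F_\sigma$.* Consider a convergent sequence in $K_m$, $m\ge1$. We may assume that $s$ is constant and that the coefficients converge. A convergent sequence in $E$ has uniformly small tails. So for each large $k$, (6) shows that $\max_in_k(b_i)$ stays bounded along the sequence. By a diagonal argument we may assume that each node of each of the $s$ branches is eventually constant. This defines limit branches, which are still distinct at level $m$. If two branches agree up to level $k$, their vectors $w_b$ differ by at most $2^{-k}+5^{-k}$. Thus the limit of the sequence lies in $K_m$, and $K_m$ is closed.

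*Every linearization is onto.* Fix $x\in\ell_1$ and $z_0\in E$. We construct a branch $b$ for which the vectors
$$z_k:=z_{k-1}-a_k+\bigl(0,\;2^{1-k}x(n_k)e_{n_k}\bigr),\qquad n_k=n_k(b),$$
satisfy $\|z_k\|<5^{-k-1}$ for all $k\ge1$. At step $k$, an admissible $a_k$ can be chosen as close to $z_{k-1}$ as we please. As $j_k$ varies, $n_k$ takes infinitely many values, so $|x(n_k)|$ can then be made as small as we please. This completes the step. Letting $k\to\infty$, we obtain
$$z_0=w_b-f_0'(x)u_b,\qquad\|u_b\|_1=1.\tag{7}$$

*A line is missed.* Suppose $(0,te_1)=f_0(x)+w$ with $w\in K_0$. For $n>1$ we have $w'(n)=-x(n)$, and therefore $w''(n)=-w'(n)^2$. If $w\ne0$, this contradicts (6) for large $k$, since $5^{-k}=o(4^{-k})$. Hence $w=0$, and then $x=0$ and $t=0$.

*Transfer to $Y$.* By the Josefson–Nissenzweig theorem [3, Chapter XII], $Y^*$ contains a weak\* null sequence of unit vectors $g_j$. From it we construct a bounded biorthogonal system $(y_n,p_n)$ with $p_n\to0$ weak\*.

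Suppose the first $n-1$ pairs are chosen, and let $G$ be the span of $p_1,\dots,p_{n-1}$. Then $d(g_j,G)>1/3$ for large $j$. For otherwise a subsequence would have $\limsup\|g_j-g\|\le1/3$ for some $g\in G$. Weak\* lower semicontinuity would give $\|g\|\le1/3$, which is incompatible with $\|g_j\|=1$. Put
$$p_n:=g_j-\sum_{i<n}g_j(y_i)p_i,$$
with $j\ge n$ so large that $d(g_j,G)>1/3$ and $\|p_n-g_j\|\le2^{-n}$. The norm of $p_n$ on the common kernel of $p_1,\dots,p_{n-1}$ is $d(g_j,G)$. So that kernel contains a vector $y_n$ with $p_n(y_n)=1$ and $\|y_n\|\le3$.

Separating even and odd indices, we obtain bounded operators $J:\ell_1\times\ell_1\to Y$ and $T:Y\to E$ such that $TJ$ is the inclusion. Put $f:=Jf_0$ and $K:=T^{-1}K_0$. Then $K$ is an $F_\sigma$ subspace. Given $x\in\ell_1$, $y\in Y$ and $R>0$, apply (7) with $z_0=RTy$. It gives $y\in f'(x)(-u_b/R)+K$. So $f'(x)\ell_1+K=Y$, and $\mu(f'(x),K)=0$ because $R$ is arbitrary. On the other hand, $tJ(0,e_1)\in F(\ell_1)$ only for $t=0$.

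For $Y=\ell_2\times\ell_2$, take $f=f_0$ on $\ell_2$ and let $T$ be the inclusion. The argument is unchanged, since it used only that $x(n)\to0$. ∎

## 6. An application to constraint qualifications

Consider a constraint $g(x)\in S$, where $S\subset Y$ is closed and $g$ is Fréchet differentiable near a feasible point $x_0$ of a Banach space $X$, with $g'$ continuous at $x_0$. In the conic form of Zowe and Kurcyusz [16], Robinson's constraint qualification reads
$$g'(x_0)X-\mathbf R_+\bigl(S-g(x_0)\bigr)=Y.\tag{8}$$
For convex $S$, it implies metric regularity [14], [16]: there is a constant $c$ such that
$$d\bigl(x,g^{-1}(S+y)\bigr)\le c\,d\bigl(g(x)-y,S\bigr)\quad\text{for all }(x,y)\text{ near }(x_0,0).\tag{9}$$
Both statements make sense for any closed set, and our lemmas determine exactly when the implication survives.

**THEOREM 4.** *Let $S$ be a nonempty closed subset of an Asplund space $Y$. Then (8) implies (9) for all $X$, $g$ and $x_0$ as above if and only if $S$ is convex or is a convex surface. The "if" part is valid in every Banach space.*

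**PROOF.** Suppose $S$ is of neither kind. By Lemma 1 there is a Fréchet normal $p$, at some $s\in S$, which takes both signs on $S-s$. Then $g(x):=s+x$, defined on $X:=\ker p$, satisfies (8) at $0$. Let $p(e)=1$. If (9) held, then on taking $x=0$ and $y=-te$ for small $t>0$ we would obtain $x_t\in X$ with $\|x_t\|=O(t)$ and $s+x_t+te\in S$. This contradicts the normality of $p$.

Conversely, let $S$ be convex or a convex surface, and assume (8). Translate so that $g(x_0)=0$, and let $Z$ be the closed span of $S$. Let $C$ be the closed convex cone generated by $S\times\{1\}$. Put $K:=C$ if $S$ is convex, and otherwise let $K$ be the boundary of $C$ in $Z\times\mathbf R$. In both cases $(v,1)\in K$ if and only if $v\in S$. Give products the sum norm, and define
$$f_y(x,\tau):=-\tau\,(g(x)-y,\,1),\qquad A(h,\sigma):=-(g'(x_0)h,\,\sigma).$$

By (8), each $v\in Y$ can be written as $-g'(x_0)h+\lambda s$ with $\lambda\ge0$ and $s\in S$. Then
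$$(v,t)=A(h,\lambda-t)+\lambda(s,1)$$
for every real $t$. Hence Lemma 3 applies, and (2) holds with some $M$.

The derivative $f_y'(x,\tau)$ tends to $A$ as $(x,\tau,y)\to(x_0,1,0)$. So there is $\theta\in(0,1)$ such that, for all $(x,y)$ near $(x_0,0)$, the function $f_y-A$ has Lipschitz constant $1/(2M)$ on the ball of radius $\theta$ about $(x,1)$, and $2M\,d(g(x)-y,S)<\theta$. Choose any $s\in S$ with $2M\|g(x)-y-s\|\le\theta$. Since
$$0=f_y(x,1)+(s,1)+(g(x)-y-s,\,0),$$
Lemma 2 gives a point $(x',\tau)$, within distance $2M\|g(x)-y-s\|$ of $(x,1)$, such that $\tau(g(x')-y,1)\in K$. As $\tau>0$, this means that $g(x')\in S+y$. Taking the infimum over $s$ yields (9) with $c=2M$. ∎
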